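\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}_2}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\begin{document}
\title{Multiples of Dirichlet minimizing maps into the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a Dirichlet minimizing map into the sphere stays minimizing when it is counted $Q$ times and compared with all $Q$-valued maps. We show that it need not, for any $Q\ge2$, whenever the ball and the sphere both have dimension at least two. We then prove that the least energy per sheet converges, as $Q\to\infty$, to the best lower bound given by null Lagrangians. Thus all multiples of a map minimize exactly when its minimality can be proved by calibrations. Finally, we classify the multiple-valued tangent maps from $\R^3$ to $\Sp^2$ whose double is minimizing. They come from inverses of rational maps with mean value zero.
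\end{abstract}
\tableofcontents

\section{Introduction}
Plateau's problem in higher codimension behaves badly when the boundary is multiplied by an integer. Write $\mathcal A(\Gamma)$ for the least mass of an integral current with boundary $\Gamma$. The first example is due to L.~C.~Young, and higher multiples were treated by Morgan \cite{mo} and White \cite{wh}.

\begin{theorem}[\cite{yo}]
There is a closed curve $\Gamma\subset\R^4$ with $\mathcal A(2\Gamma)<2\mathcal A(\Gamma)$.
\end{theorem}

Federer identified what happens for large multiples.

\begin{theorem}[\cite{fe}]
For a compactly supported integral current $T$ in Euclidean space, $\mathcal A(Q\,\partial T)/Q$ converges to the supremum of $T(\omega)$ over smooth closed forms $\omega$ of comass at most one.
\end{theorem}

For Almgren's $Q$-valued functions \cite{al,ds1} the corresponding question is trivial. Averaging the sheets of a competitor shows that $Q[[u]]$ is Dirichlet minimizing whenever $u$ is harmonic. Zhu \cite{zh} developed a regularity theory for $Q$-valued minimizers into the sphere, which was extended to compact targets by Hirsch \cite{hi} and refined by Hirsch--Stuvard--Valtorta \cite{hsv}. In this setting the average leaves the target, and a basic question seems not to have been raised:
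\begin{center}
\emph{If $u$ is a minimizing map into the sphere, is $Q[[u]]$ minimizing?}
\end{center}
The answer is yes for smooth maps into an open hemisphere, and hence near every regular point (Proposition 4.1). In general it is no.

\begin{theorem}\label{A}
Let $m\ge2$ and $n\ge3$. There is a Dirichlet minimizing map $u:\B^m_1(0)\to\Sp^{n-1}$, smooth up to the boundary, such that $Q[[u]]$ is not Dirichlet minimizing for any $Q\ge2$.
\end{theorem}

There is no such example into the circle (Remark 3.1). For $g:\partial\B_1^m(0)\to\Sp^{n-1}$, let $E_Q(g)$ be the least energy of a $Q$-valued map into $\Sp^{n-1}$ with boundary values $Q[[g]]$. A \emph{calibration} is a null Lagrangian $\omega(x,u,Du)$, of at most quadratic growth, which is bounded above by $|Du|^2$ on sphere-valued maps (Definition 2.1). The best known example is F.-H.~Lin's \cite{li} for the map $x/|x|$. Our second result is the counterpart of Theorem 1.2.

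\begin{theorem}\label{Bt}
Let $m\ge2$, $n\ge3$, and let $u\in W^{1,2}(\B_1^m(0),\Sp^{n-1})$ have Lipschitz boundary values $g$. Then
$$\lim_{Q\to\infty}\frac{E_Q(g)}Q=\inf_Q\frac{E_Q(g)}Q=\sup\Big\{\int_{\B_1^m(0)}\omega(x,u,Du)\,dx:\ \omega\mbox{ is a calibration}\Big\}.$$
In particular, $Q[[u]]$ is minimizing for every $Q$ if and only if the supremum equals $\Dir(u)$.
\end{theorem}

So the minimality of the maps in Theorem \ref{A} cannot be proved by any sequence of calibrations.

The question also makes sense when $u$ is itself multiple-valued. For the tangent maps of \cite{zh} in dimension three, doubling is already a strong test.

\begin{theorem}\label{C}
Let $\varphi:\R^3\to\underline Q(\Sp^{n-1})$, $n\ge3$, be nonconstant and homogeneous of degree zero, and suppose that $2\varphi$ is Dirichlet minimizing.

\noindent(1) The sheets of $\varphi|\Sp^2$ are weakly conformal, and $\Dir(\varphi;\B_1^3(0))\ge8\pi$.

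\noindent(2) If $n=3$, there are a rational map $R:\Sp^2\to\Sp^2$ with $\int_{\Sp^2}R=0$, integers $k_\pm\ge0$ and a possibly empty list of points $p_j$ such that
\begin{equation}\label{form}
\varphi(x)=k_+\sum_{R(y)=x/|x|}[[y]]+k_-\sum_{R(y)=-x/|x|}[[y]]+\sum_j[[p_j]].
\end{equation}
Conversely, every multiple of such a map is minimizing.
\end{theorem}

For $Q=1$ the maps (\ref{form}) are the rotations of $\pm x/|x|$, which is the list of Brezis--Coron--Lieb \cite{bcl}.

The closest earlier work that we know is the following. De Rosa--Lei--Young \cite{dly}, building on Burago--Ivanov \cite{bi}, proved that an integrand is polyconvex if and only if all its $Q$-integrands are quasiconvex. This corresponds to Theorem \ref{Bt} for affine boundary data, constant coefficients and no constraint. We borrow from it the use of periodic families of planes. Korda--R\'ios-Zertuche \cite{kr} designed a Lagrangian for which a two-valued graph beats all single-valued ones. The identity in Section 4 is the one used by J\"ager--Kaul \cite{jk} and Sandier--Shafrir \cite{ss}, and the converse in Theorem \ref{C} adapts the arguments of \cite{bcl,abl}.

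The idea for Theorem \ref{A} is that boundary data oscillating rapidly in an equator push the map toward one of the two poles. We turn the equator slowly, so that the poles are exchanged after one trip around the boundary. A two-valued map can follow both poles, while a single-valued map has to jump. For Theorem \ref{Bt} we extend a positive functional from polyhedral cycles to polyhedral chains and average it over a lattice. For Theorem \ref{C} we move the two copies of $\varphi$ apart and look at the points where their sheets cross.

Some questions remain open. We do not know whether $2[[u]]$ can be minimizing while $3[[u]]$ is not. We also do not know whether, for sphere targets, the double of a minimizing tangent map is always minimizing. For other compact targets it need not be (Remark 7.1).

\section{Preliminaries}
We use the notation of \cite{zh}. Thus $\underline Q(X)$ is the space of unordered $Q$-tuples in $X$, $\mathcal G$ is its metric, and $\Y$ is the Sobolev class $W^{1,2}$. We write $\B=\B_1^m(0)$, $v=\sum_l[[v_l]]$ and $\Dir(v)=\int\sum_l|Dv_l|^2$. For traces, the chain rule and approximate differentials we refer to \cite{ds1}. In particular, $Dv_l=Dv_{l'}$ almost everywhere on $\{v_l=v_{l'}\}$.

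The sum $v+v'$ of two multiple-valued maps is their sum as measures, and $2v=v+v$. Energies add, so every summand of a minimizer is a minimizer. Unless stated otherwise, $m\ge2$ and $n\ge3$.

\begin{theorem}[\cite{zh}, \cite{hi}]
A Dirichlet minimizing map $u$ into $\underline Q(\Sp^{n-1})$ is locally H\"older continuous outside a closed set of dimension at most $m-3$. At each interior point $x$, a sequence of rescalings converges in $L^2$ and in energy to a homogeneous minimizer of degree zero. Its energy in $\B$ is the density $\Theta_u(x)=\lim_{r\downarrow0}r^{2-m}\Dir(u;\B_r^m(x))$. If $\Theta_u(x)=0$, then $u$ is H\"older continuous near $x$.
\end{theorem}

\begin{theorem}[M. Riesz extension theorem]
Let $\mathcal V_+$ be a convex cone and $\mathcal Z$ a subspace of a real vector space $\mathcal V$, with $\mathcal V=\mathcal Z+\mathcal V_+$. A linear functional on $\mathcal Z$ which is nonnegative on $\mathcal Z\cap\mathcal V_+$ extends to a linear functional on $\mathcal V$ which is nonnegative on $\mathcal V_+$.
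\end{theorem}

For an $m$-form $\omega$ on $\R^m_x\times\R^n_y$ and a linear map $A:\R^m\to\R^n$, let $\omega(x,y,A)$ be the value of $\omega$ at $(x,y)$ on the vectors $(e_1,Ae_1),\dots,(e_m,Ae_m)$. Put $\omega[v]=\sum_l\omega(x,v_l,Dv_l)$.

\begin{definition}
The form $\omega$ is admissible if $\omega=d\alpha$, where $\alpha$ is smooth and each of its terms contains at most one factor $dy_j$. It is a calibration if moreover
$$\omega(x,y,A)\le|A|^2\quad\mbox{for all }x\in\B,\ y\in\Sp^{n-1},\ A:\R^m\to y^\perp.$$
\end{definition}

\begin{lemma}
Let $\omega=d\alpha$ be admissible and let $v\in\Y(\B,\underline Q(\R^n))$ be bounded. If $\alpha$ vanishes for $x$ outside a compact subset of $\B$, then $\int_\B\omega[v]=0$. In general, $\int_\B\omega[v]$ depends only on the trace of $v$.
\end{lemma}
\begin{proof}
For Lipschitz $v$ the first statement holds because the graph of $v$ has no boundary over $\B$ (\cite{ds2}, Theorem 2.1). In general, apply Lipschitz truncation to $\xi\circ v$ and compose with $\xi^{-1}\circ\rho$, where $\xi$ and $\rho$ are Almgren's embedding and retraction. This gives uniformly bounded maps $v^j$ with $\operatorname{Lip}v^j\le Cj$ and $j^2|\{v^j\ne v\}|\to0$. Since $\omega(x,y,A)$ grows at most quadratically in $A$, the integrals converge.

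For the second statement, extend two maps with equal traces by one and the same map outside $\B$. Then apply the first statement on a larger ball to $\chi(x)\alpha$, where $\chi$ is a cutoff equal to $1$ on $\B$.
\end{proof}

\section{Some Remarks on \cite{zh}}
The hybrid inequality of \cite{zh} rests on the device of Hardt--Kinderlehrer--Lin \cite{hkl} of projecting onto the sphere from a generic centre. We need a version which loses no constant near the sphere.

\begin{lemma}
There is a bounded continuous function $a:\R^n\to(0,\infty)$, equal to $1$ on $\Sp^{n-1}$, with the following property. For every $Q$ and every $v\in\Y(\B,\underline Q(\R^n))$ with sphere-valued trace, there is a map $\tilde v\in\Y(\B,\underline Q(\Sp^{n-1}))$ with the same trace and
$$\Dir(\tilde v)\le\Dir_a(v):=\int\sum_la(v_l)|Dv_l|^2.$$
\end{lemma}
\begin{proof}
Let $0\le\chi\le1$ be smooth, equal to $1$ for $|y|\le1/4$ and to $0$ for $|y|\ge1/2$. For $|b|<1/8$ put
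$$\Pi_b(y)=\frac{y-\chi(y)b}{|y-\chi(y)b|}.$$
This map is singular only at $b$. In operator norm, $\|D\Pi_b\|\le C/|y-b|$ for $|y|\le1/2$, and $\|D\Pi_b\|=1/|y|$ otherwise. As $n\ge3$, the mean of $\|D\Pi_b(y)\|^2$ over $b$ is bounded by a function $a$ as in the statement.

By Fubini's theorem we can choose $b$ so that $v_l\neq b$ almost everywhere and
$$\int\sum_l\frac{|Dv_l|^2}{|v_l-b|^2}<\infty,\qquad\int\sum_l\|D\Pi_b(v_l)\|^2|Dv_l|^2\le\Dir_a(v).$$
Compose the sheets of $v$ with the Lipschitz maps $\min(1,|y-b|/\epsilon)\Pi_b(y)$. The results have the trace of $v$ and bounded energy, and they converge almost everywhere to $\tilde v=\sum_l[[\Pi_b(v_l)]]$ as $\epsilon\to0$. So $\tilde v\in\Y$ has the same trace, and the chain rule gives the estimate.
\end{proof}

The average of a $Q$-valued map $v$ has energy at most $\Dir(v)/Q$. Applying the lemma to it, we see that multiplicity never saves more than a fixed factor:
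$$E_1(g)/\sup a\ \le\ E_Q(g)/Q\ \le\ E_1(g).$$

\begin{remark}
The centres $b$ range over the target, so the projection argument needs $n\ge3$. For the circle one has $E_Q=QE_1$. Indeed, the product $\prod_lv_l\in W^{1,2}(\B,\Sp^1)$ can be written as $e^{i\vartheta}$ with $\vartheta\in W^{1,2}$ \cite{bz}. The map $e^{i\vartheta/Q}$ has energy at most $\Dir(v)/Q$, and its trace is $g$ times a constant root of unity.
\end{remark}

\section{Maps into a Hemisphere}
Let $u:\overline\B\to\Sp^{n-1}$ be a smooth harmonic map, so that $\Delta u+\lambda u=0$ with $\lambda=|Du|^2$. For scalar or vector functions put
$$I(\psi,\psi')=\int D\psi\cdot D\psi'-\lambda\,\psi\cdot\psi'.$$
Every sphere-valued $v$ satisfies
\begin{equation}\label{id1}
\Dir(v)=\int\lambda+I(v,v).
\end{equation}
If $v$ has the same trace as $u$, then $I(u,v-u)=0$, and hence
\begin{equation}\label{id2}
\Dir(v)-\Dir(u)=I(v-u,v-u).
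\end{equation}
Finally, if $\phi=u\cdot e_n$ is positive in $\B$, then
\begin{equation}\label{id3}
I(\psi,\psi)\ge\int\phi^2|D(\psi/\phi)|^2\qquad\mbox{for }\psi\in W_0^{1,2}.
\end{equation}
For compactly supported $\psi$ this is an equality, by integration by parts. The general case follows from Fatou's lemma.

\begin{proposition}
If $u\cdot e_n>0$ in $\B$, then $Q[[u]]$ is minimizing for all $Q$.
\end{proposition}
\begin{proof}
Let $v$ be a competitor and $d=\mathcal G(v,Q[[u]])\in W_0^{1,2}$. Sum the computation leading to (\ref{id2}) over the sheets. The linear term is $2I(u,\sum_l(v_l-u))=0$, so
$$\Dir(v)-Q\Dir(u)=\int\sum_l|Dv_l-Du|^2-\lambda d^2\ge I(d,d)\ge0.\qedhere$$
\end{proof}

Now let $m=2$ and view $\B$ as the unit disc in $\mathbb C$. Let $\sigma$ be the reflection of $\R^{n-1}$ which changes the sign of $e_{n-1}$. Fix a smooth $\gamma:\partial\B\to\Sp^{n-2}\subset\R^{n-1}$ whose image spans $\R^{n-1}$ and such that
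$$\gamma(-z)=-\gamma(z),\qquad\gamma(\bar z)=\sigma\gamma(z),\qquad\gamma=e_1\mbox{ near }z=1.$$
To obtain one, take on the first quarter of the circle a path through $e_1,\dots,e_{n-1}$ which is constant near its ends, and extend it by the symmetries.

\begin{lemma}
There is a smooth harmonic map $(U,\phi):\overline\B\to\Sp^{n-1}\subset\R^{n-1}\times\R$ with boundary values $(\gamma,0)$ such that $\phi>0$ in $\B$, $U(-z)=-U(z)$ and $U(\bar z)=\sigma U(z)$.
\end{lemma}
\begin{proof}
Let $u=(U,\phi)$ be a minimizer. Replacing $\phi$ by $|\phi|$, we may assume $\phi\ge0$. Minimizers on the disc with smooth data are smooth up to the boundary \cite{su}. By the maximum principle, $\phi>0$ or $\phi\equiv0$. In both cases $I\ge0$ on $W_0^{1,2}$. In the first case this is (\ref{id3}), and in the second it is the second variation in the direction $e_n$.

Let $u'\ne u$ be another minimizer. By (\ref{id2}), $u'-u=\psi_1c$, where $c\in\R^n$ and $\psi_1>0$ is the first Dirichlet eigenfunction of $-\Delta-\lambda$. From $|u'|=1$ we get $2u\cdot c+\psi_1|c|^2=0$. On the boundary this says $\gamma\cdot c=0$, so $c$ is parallel to $e_n$. Thus all minimizers have the same component $U$, which therefore inherits the symmetries of $\gamma$. In particular $U(0)=0$ and $\phi(0)=1$, so $\phi>0$.
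\end{proof}

\section{Energy Gap}
\begin{theorem}[Energy Gap]
For $m=2$ there are smooth maps $g_N:\partial\B\to\Sp^{n-1}$ such that $2E_1(g_N)-E_2(g_N)\to\infty$ as $N\to\infty$.
\end{theorem}
In the proof, $C$ denotes constants independent of $N$.

\subsection{Twisting the Boundary Data}
We identify the punctured disc conformally with the half-cylinder $(\R/2\pi N\mathbb Z)\times(0,\infty)$ through $z=e^{(is-t)/N}$. From now on $U$, $\phi$, $\lambda$ and $I$ refer to the harmonic map $z\mapsto(U,\phi)(z^N)$, written in the coordinates $(s,t)$. The functions $U,\phi,\lambda$ are then independent of $N$ and $2\pi$-periodic in $s$, and
$$|U|+|DU|+|D\phi|\le Ce^{-t}.$$
The shift $s\mapsto s+\pi$ changes the sign of $U$ and preserves $\phi$.

For $0\le\theta\le2\pi$, let $O(\theta)$ be the rotation by the angle $\theta/2$ in the $(e_{n-1},e_n)$-plane. Put
$$\nu(\theta)=O(\theta)e_n,\qquad w(s,t)=O(s/N)U(s,t)\quad(0\le s\le2\pi N).$$
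By the reflection symmetry, $U(0,t)$ is orthogonal to $e_{n-1}$ and so is fixed by $O$. Hence $w$ is continuous across the seam $s=0$. On the other hand, $\nu(2\pi)=-\nu(0)$. Note also that $w\perp\nu(s/N)$ and $|w|^2+\phi^2=1$.

Let $g_N=w(\cdot,0)$. It is smooth, since it equals $e_1$ near the seam. The equation for $\phi$ gives $\int|D\phi|^2=\int\lambda\phi^2=\int\lambda(1-|w|^2)$. Therefore
\begin{equation}\label{M}
M_N:=\int|Dw|^2+|D\phi|^2=\int\lambda+I(w,w).
\end{equation}

\subsection{A Two-Valued Comparison Map}
For $t\le N$ put
$$V=[[w+\phi\,\nu(s/N)]]+[[w-\phi\,\nu(s/N)]].$$
This map is sphere-valued, continuous across the seam, and has trace $2[[g_N]]$. Its energy density is $2|Dw|^2+2|D\phi|^2+\phi^2/(2N^2)$.

For $N\le t\le2N$ let $\rho=2-t/N$, and let the values of $V$ be the normalizations of $\rho(w\pm\phi\nu)+(1-\rho)e_1$. Since $\nu\perp e_1$, for large $N$ these vectors have length at least $1/2$. Their gradients are $O(1/N)$, on a region of area $O(N^2)$. For $t\ge2N$ put $V=2[[e_1]]$. We obtain
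\begin{equation}\label{up}
E_2(g_N)\le\Dir(V)\le2M_N+C.
\end{equation}

\subsection{Proof of the Energy Gap}
Let $u_N$ be a single-valued minimizer with trace $g_N$, and write $u_N=w+\phi\zeta_N$. Away from the seam,
$$\Delta w+\lambda w=\frac2NO'\,\partial_sU+\frac1{N^2}O''\,U,$$
which has $L^1$ norm at most $C$. The jump of $\partial_sw$ across the seam is at most $Ce^{-t}$. Since $|u_N-w|\le2$, integration by parts gives $|I(w,u_N-w)|\le C$. By (\ref{id1}), (\ref{id3}) and (\ref{M}),
\begin{equation}\label{low}
E_1(g_N)\ge M_N-C+\int\phi^2|D\zeta_N|^2.
\end{equation}
In view of (\ref{up}), it remains to show that the last integral tends to infinity.

Suppose that it is bounded along a subsequence. Fix $t_0>0$ so small that the vectors $U(s,t_0)$ span $\R^{n-1}$. On $\{t\ge t_0\}$ the function $\phi$ has a positive lower bound, so there $\zeta_N$ is uniformly bounded and has bounded energy. By conformal invariance, the traces $\beta_N(\theta)=\zeta_N(N\theta,t_0)$ are bounded in $H^{1/2}(\R/2\pi\mathbb Z)$. A subsequence converges in $L^2$ to a bounded function $\beta\in H^{1/2}(\R/2\pi\mathbb Z)$.

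For $c\in\R^n$ put
$$H(s,c)=\big|\,2U(s,t_0)\cdot c+\phi(s,t_0)(|c|^2-1)\,\big|.$$
The constraint $|u_N|=1$ says that $H(N\theta,O(\theta)^{-1}\beta_N(\theta))=0$. The function $H$ is periodic in $s$ and locally Lipschitz in $c$. Approximating $O^{-1}\beta$ in $L^1$ by step functions and letting $N\to\infty$, we get
$$\int_0^{2\pi}\!\!\int_0^{2\pi}H(s,O(\theta)^{-1}\beta(\theta))\,ds\,d\theta=0.$$
If $H(\cdot,c)\equiv0$, then comparing $s$ with $s+\pi$ gives $U(s,t_0)\cdot c\equiv0$ and $|c|=1$. That is, $c=\pm e_n$. Hence $\beta(\theta)=\pm\nu(\theta)$ almost everywhere.

The sign $\beta\cdot\nu$ belongs to $H^{1/2}(0,2\pi)$, and a function in this space with values in $\{\pm1\}$ is constant. So $\beta$ has a jump at $\theta=0$. This is impossible in $H^{1/2}(\R/2\pi\mathbb Z)$, and Theorem 5.1 is proved.\qed

\begin{remark}
That $\gamma$ is constant near $1$ was used only to make $g_N$ smooth. For $n=3$ we may take $\gamma(z)=z$, which gives the explicit Lipschitz data
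$$g_N(\theta)=\big(\cos N\theta,\ \sin N\theta\cos\tfrac\theta2,\ \sin N\theta\sin\tfrac\theta2\big),\qquad0\le\theta\le2\pi.$$
\end{remark}

\subsection{Proof of Theorem \ref{A}}
Fix $N$ with $\Dir(V)<2\Dir(u)$, where $u=u_N$. This settles the case $m=Q=2$.

Let $m\ge3$. For $r<1$ define a map $V'$ on the disc by
$$V'(z)=\begin{cases}V(z/r)&|z|\le r,\\ 2[[u(rz/|z|^2)]]&r\le|z|\le\sqrt r,\\ 2[[u(z)]]&\sqrt r\le|z|\le1.\end{cases}$$
For $r$ close to $1$ we have $\eta:=2\Dir(u)-\Dir(V')>0$. Transplant $u$ and $V'$ conformally to a half-plane $P$. Then $V'=2[[u]]$ outside a compact subset of $P$.

On the half-space $P\times\R^{m-2}$ put $\hat u(x',x'')=u(x')$. By Fubini's theorem $\hat u$ is minimizing on every ball. Let $\chi(x'')$ be a cutoff with bounded gradient, equal to $1$ on $[-L,L]^{m-2}$ and to $0$ outside $[-L-1,L+1]^{m-2}$. Put
$$\hat V=\sum_{l=1}^2[[\,\hat u+\chi\,(V_l'-\hat u)\,]].$$
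This map differs from $2[[\hat u]]$ only in a compact subset of the half-space. That subset lies inside some ball whose closure is contained in the half-space. On this ball,
$$\Dir_a(\hat V)-2\Dir(\hat u)\le-\eta(2L)^{m-2}+CL^{m-3},$$
which is negative for large $L$. By Lemma 3.1, $2[[\hat u]]$ is not minimizing there, and we rescale the ball to $\B$.

Finally, in every dimension $2[[u]]$ is a summand of $Q[[u]]$, so no higher multiple is minimizing.\qed

\section{Duality with Calibrations}
We prove Theorem \ref{Bt}. The sequence $E_Q=E_Q(g)$ is subadditive, so $E_Q/Q$ converges to its infimum $E_\infty$. If $\omega$ is a calibration and $v$ is sphere-valued with trace $Q[[g]]$, Lemma 2.1 gives
$$\Dir(v)\ge\int\omega[v]=Q\int\omega[u].$$
So the supremum is at most $E_\infty$. We now construct calibrations which nearly attain $E_\infty$.

\subsection{Removing the Constraints}
Let $T=\R^m/(4\mathbb Z)^m$. Extend $u$ to a map $T\to\R^n$ which is Lipschitz outside $\B$ and equals $g(x/|x|)$ for $1\le|x|\le3/2$. Fix $0<\delta<1/8$. Choose continuous functions $0\le\eta_1,\eta_2\le1$ on $T$, vanishing outside $\B^m_{1+4\delta}(0)$, such that
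\begin{itemize}
\item $\eta_1=1$ for $|x|\le1+2\delta$;
\item $\eta_2=0$ for $|x|\le1+\delta$, and $\eta_2=1$ for $1+2\delta\le|x|\le1+3\delta$.
\end{itemize}
With $K=3\sup a$, define the continuous integrand
$$f(x,y,A)=\eta_1(x)a(y)|A|^2+K\eta_2(x)\big(|A|^2+\delta^{-2}|y-u(x)|^2\big).$$
There is a constant $C_0$, independent of $\delta$, such that
\begin{equation}\label{collar}
\int_{T\setminus\B}f(x,u,Du)\le C_0\delta.
\end{equation}
Put $c=E_\infty-C_0\delta$. We claim that every Lipschitz map $v:T\to\underline Q(\R^n)$ satisfies
\begin{equation}\label{free}
F(v):=\int_T\sum_lf(x,v_l,Dv_l)\ge cQ.
\end{equation}
Indeed, let $\chi$ equal $1$ for $|x|\le1+2\delta$ and decrease linearly in $|x|$ to $0$ at $|x|=1+3\delta$. On $\B^m_{1+3\delta}(0)$ put $v'=\sum_l[[u+\chi(v_l-u)]]$. In the transition annulus,
$$|Dv_l'|^2\le3\big(|Dv_l|^2+\delta^{-2}|v_l-u|^2+|Du|^2\big).$$
Together with (\ref{collar}) this gives $\Dir_a(v')\le F(v)+QC_0\delta$. By Lemma 3.1 and scaling, $\Dir_a(v')\ge E_Q\ge QE_\infty$. This proves (\ref{free}).

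\subsection{A Closed Cochain}
By a \emph{piece} we mean the graph of an affine map $\ell:\R^m\to\R^n$ over a compact convex $m$-dimensional polytope. We orient it by the projection and regard it as a current in $T\times\R^n$. Let $\mathcal V$ be the real span of the pieces, $\mathcal V_+$ the cone of their nonnegative combinations, and $\mathcal Z$ the subspace of cycles.

Integrating $f(x,\ell(x),D\ell)$ over each piece defines a linear functional $F$ on $\mathcal V$. A cycle $Z$ projects to a multiple $(\deg Z)[[T]]$ of the torus.

\begin{lemma}
$F(Z)\ge c\deg Z$ for all $Z\in\mathcal Z\cap\mathcal V_+$.
\end{lemma}
\begin{proof}
Subdivide $T$ so that $Z$ is a positive combination of graphs of affine maps over the cells. The condition $\partial Z=0$ is a linear system with integer coefficients for the weights. Rational solutions are dense among all solutions, so by approximation and scaling we may assume that the weights are positive integers.

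Over each cell, $Z$ is then the graph of a map $\sum_l[[\ell_l]]$. The condition $\partial Z=0$ says that these maps agree on common $(m-1)$-faces. So they all have $Q=\deg Z$ values, and they fit together to form a Lipschitz $Q$-valued map on $T$. Now apply (\ref{free}).
\end{proof}

A piece over a small polytope is contained in the graph of a piecewise affine map $T\to\R^n$. Hence $\mathcal V=\mathcal Z+\mathcal V_+$. By Theorem 2.2, the functional $F-c\deg$ on $\mathcal Z$ extends to a linear functional $\Phi$ on $\mathcal V$ with $\Phi\ge0$ on $\mathcal V_+$. The functional $L=F-\Phi$ then satisfies
\begin{equation}\label{L}
L\le F\ \mbox{ on }\mathcal V_+,\qquad L=c\deg\ \mbox{ on }\mathcal Z.
\end{equation}
We know nothing about the continuity or measurability of $L$, so we shall use only finite sums of its values.

\subsection{Averaging over a Lattice}
Choose $b_1,\dots,b_n\in\R^m$ whose $mn$ coordinates are algebraically independent over $\mathbb Q$. Let $\Gamma\subset\R^m\times\R^n$ be the lattice generated by the vectors $(e_i,0)$ and $(b_j,e_j)$. It has covolume one.

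Let $v_1,\dots,v_m\in\Gamma$ be linearly independent. The determinant of their $x$-components has the form $\det(Z_1+BZ_2)$, where $B=(b_1,\dots,b_n)$ and the integer matrix $\binom{Z_1}{Z_2}$ has rank $m$. This is a nonzero polynomial in $B$, because some plane $\{(-By,y)\}$ is transversal to the column space. So the determinant does not vanish. Therefore every oriented $m$-dimensional convex polytope $P$ with vertices in $\Gamma$ is a piece, up to sign. Degenerate polytopes count as zero.

For $h=1/j$, $j\in\mathbb N$, define a measure on $T\times\R^n$ by
$$\mu_h(P)=h^n\sum_zL(z+hP)\,\delta_z,$$
where $z$ runs over the image of $h\Gamma$ in $T\times\R^n$.

\begin{lemma}
For each $P$, the measures $\mu_h(P)$ have locally bounded total variation as $h\to0$. If $P$ is positively oriented, has slope $A$, and projects to a set of volume $|\pi P|$, then every weak limit is at most $|\pi P|\,f(x,y,A)\,dx\,dy$.
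\end{lemma}
\begin{proof}
We may assume that $P$ is positively oriented. Write $L=F-\Phi$. The contribution of $F$ is a Riemann sum, which converges to $|\pi P|f(x,y,A)\,dx\,dy$. The contribution of $\Phi$ is a nonnegative measure, and it suffices to bound its mass in a fixed ball of radius $1/2$.

The plane of $P$ is spanned by lattice vectors. Hence the polytopes $z+hP$, with $z$ in this ball, lie in at most $Ch^{-n}$ parallel planes, and they overlap at most $C$ times. Here $C$ is independent of $h$. For small $h$ they all lie over a fixed cube of side $2$. Over this cube, the $i$-th plane is contained in the graph $G_i$ of a piecewise affine map $T\to\R^n$ whose size and Lipschitz constant are at most $C$. Thus $C\sum_iG_i-\sum_z(z+hP)\in\mathcal V_+$, and
$$\sum_z\Phi(z+hP)\le C\sum_i\Phi(G_i)=C\sum_i\big(F(G_i)-c\big)\le Ch^{-n}.\qedhere$$
\end{proof}

There are countably many $P$. So along a sequence $h\to0$ we have $\mu_h(P)\rightharpoonup\mu(P)$ for all of them. We use two facts.

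(i) For $v\in\Gamma$, the measure $\mu_h(v+P)$ is the translate of $\mu_h(P)$ by $-hv$. Hence $\mu(v+P)=\mu(P)$.

(ii) The boundary of a possibly degenerate affine $(m+1)$-cell with vertices in $\Gamma$ is a cycle of degree zero. By (\ref{L}), the sum of $\mu_h$ over its oriented faces is zero.

Let $[v_1,\dots,v_k]$ denote the oriented parallelepiped spanned by $v_1,\dots,v_k\in\Gamma$, and put
$$\omega(v_1,\dots,v_m)=\mu([v_1,\dots,v_m]).$$
This is alternating. To see that it is additive in $v_1$, apply (ii) to the product of the triangle $(0,v_1,v_1+v_1')$ with $[v_2,\dots,v_m]$. Three of its faces are translates of $[v_1,v_2,\dots]$, $[v_1',v_2,\dots]$ and $-[v_1+v_1',v_2,\dots]$. The others come in pairs of oppositely oriented translates, which cancel by (i). So $\omega$ extends to an $m$-form on $T\times\R^n$ whose coefficients are measures.

Next apply (ii) to $[v_0,\dots,v_m]$, test against a smooth compactly supported function, and divide by $h$. By (i) the terms are difference quotients of the test function. In the limit,
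$$\sum_i(-1)^i\partial_{v_i}\omega(v_0,\dots,\widehat{v_i},\dots,v_m)=0,$$
so $\omega$ is closed.

Finally, for each $y\in h\mathbb Z^n$ the horizontal cubes $z+h[(e_1,0),\dots,(e_m,0)]$ at height $y$ tile $T\times\{y\}$, and $L(T\times\{y\})=c$. Hence the coefficient of $dx_1\wedge\dots\wedge dx_m$ in $\omega$ projects to the measure $c\,dy$ on $\R^n$.

\subsection{Proof of Theorem \ref{Bt}}
Let $\omega_\epsilon$ and $f_\epsilon$ be the mollifications of $\omega$ and $f$ in $(x,y)$ at a scale $\epsilon<\delta$. Then $\omega_\epsilon$ is smooth and closed, and its integral over $T\times\{0\}$ is $c$. Lemma 6.2 gives
\begin{equation}\label{ineq}
\omega_\epsilon(x,y,A)\le f_\epsilon(x,y,A)
\end{equation}
for the slopes $A$ of lattice planes. These are dense, so (\ref{ineq}) holds for all $A$.

At a given point $(x,y)$, the left side is a linear combination of minors of $A$. Suppose that its top homogeneous part had degree at least $3$. By (\ref{ineq}) that part would be nonpositive. But it is a harmonic polynomial vanishing at $0$, so it would be zero. Thus no term of $\omega_\epsilon$ has more than two factors $dy_j$.

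Lift $\omega_\epsilon$ to $\R^m\times\R^n$. The homotopy formula for $(x,y)\mapsto(x,ty)$ writes it as the differential of a form with at most one factor $dy_j$, plus an $m$-form in $x$ alone. The latter has a primitive in $x$ alone. So $\omega_\epsilon$ is admissible.

By Stokes' theorem, $\int_T\omega_\epsilon[v]=c$ for every smooth $v:T\to\R^n$. By approximation in $W^{1,2}$ the same holds for $u$. From (\ref{ineq}) and (\ref{collar}) we get, as $\epsilon\to0$,
$$\int_\B\omega_\epsilon[u]\ge c-\int_{T\setminus\B}f_\epsilon(x,u,Du)\ge E_\infty-2C_0\delta-o(1).$$
On $\B\times\Sp^{n-1}$ we have $f_\epsilon\le\kappa_\epsilon|A|^2$ with $\kappa_\epsilon\to1$, because $a=1$ on the sphere. So $\omega_\epsilon/\kappa_\epsilon$ is a calibration. Letting $\epsilon\to0$ and then $\delta\to0$ finishes the proof.\qed

\section{Doubling a Tangent Map}
Let $\varphi$ be as in Theorem \ref{C} and let $w=\varphi|\Sp^2$. The map $\varphi$ is minimizing, being a summand of $2\varphi$. By Theorem 2.1 and homogeneity it is continuous away from the origin.

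\subsection{Moving the Two Copies Apart}
\begin{lemma}
For every $p\in\R^3$, the map $\varphi+\varphi(\cdot+p)$ is minimizing.
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(\B)$ be radial and equal to $1$ near $0$. Let $e(p)$ be the energy in $\B$ of $\varphi(x+\chi(x)p)$. A change of variables shows that $e$ is smooth near $p=0$, where it has a minimum. By scaling, the map $\varphi_r(x)=\varphi(x+\chi(x/r)p)$ satisfies
$$\Dir(\varphi_r;\B_r^3(0))=r\,e(p/r)=\Dir(\varphi;\B_r^3(0))+O(1/r)\qquad(r\to\infty).$$
Suppose that the energy of $\varphi+\varphi(\cdot+p)$ could be lowered by $\eta>0$ inside some ball. For large $r$ the same change can be made in $\varphi+\varphi_r$. The result agrees with $2\varphi$ on $\partial\B_r^3(0)$ and has less energy, a contradiction.
\end{proof}

Computing $De(0)=0$ gives the balancing condition of \cite{bcl}, which holds for every homogeneous minimizer:
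\begin{equation}\label{bal}
\int_{\Sp^2}x\,|Dw|^2=0.
\end{equation}

\subsection{Crossing Sheets}
Obstructions of the following kind go back to Micallef--White \cite{mw}. We include a proof.

\begin{lemma}
Let $A,A':\R^3\to\R^n$ be linear. Suppose that $A-A'$ vanishes on a unit vector $\tau$ and is not weakly conformal on $\tau^\perp$. Then some bounded two-valued function on $\B$ has the same trace as $[[Ax]]+[[A'x]]$ and less energy.
\end{lemma}
\begin{proof}
Subtracting the average, we reduce to the pair $\pm\re(\alpha z)$. Here $z$ is a complex coordinate on $\tau^\perp$, and $\alpha\in\mathbb C^n$ satisfies $\alpha\cdot\alpha\ne0$ for the bilinear product.

Work first on the unit disc. For small $t\in\mathbb C$, let $q=\sqrt{z^2-t}$, so that $q=z-t/(2z)+O(|t|^2)$ for $|z|\ge1/2$. The integral of $|q'|^2$ is the area enclosed by the image of the unit circle, which is $\pi+O(|t|^2)$. So the pair $\pm\re(\alpha q)$ has energy $2\pi|\alpha|^2+O(|t|^2)$.

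Let $\chi=0$ for $|z|\le1/2$ and $\chi=1$ near $|z|=1$. The pair $V=\pm\re\big(\alpha(q+\chi(z-q))\big)$ has the right trace, and up to $O(|t|^2)$ its energy is
$$2\pi|\alpha|^2+4\int_{|z|=1}\re(\alpha z)\cdot\re(\alpha t\bar z/2)=2\pi|\alpha|^2+2\pi\re(t\,\alpha\cdot\alpha).$$
For a suitable $t$ this is less than the original energy $2\pi|\alpha|^2$.

Extend $V$ by $\pm\re(\alpha z)$ outside the disc. In $\R^3$ use the pair $\rho V(z/\rho)$, where $\rho=\rho(x\cdot\tau)$ equals $1$ on $[-L,L]$ and decreases linearly to $0$ at $\pm(L+1)$. The gain is proportional to $L$, and the two ends cost a fixed amount. Take $L$ large and rescale.
\end{proof}

Near a point $x\ne0$, the map $\varphi$ splits into clusters, one for each distinct value $y$ of $\varphi(x)$. Call $x$ \emph{good} if for each such cluster $\psi$ there is a linear map $A$ such that, with $\ell=y+A(\cdot-x)$,
\begin{equation}\label{good}
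\int_{\B_r^3(x)}\sum_l\big(|D\psi_l-A|^2+r^{-2}|\psi_l-\ell|^2\big)=o(r^3).
\end{equation}
Then $A$ takes values in $y^\perp$, and $Ax=0$. The set of good points is invariant under dilations.

Almost every point is good. Indeed, let $\psi$ be a $k$-valued Sobolev map with average $\bar\psi$, and put $d=\mathcal G(\psi,k[[\bar\psi]])$. Both $Dd$ and $\sum_l|D\psi_l-D\bar\psi|^2$ vanish almost everywhere on $\{d=0\}$. So (\ref{good}) holds at almost every point of this set, by Lebesgue's theorem and the $L^2$-differentiability of $\bar\psi$ and $d$ (\cite{eg}, \S6.1). Countably many local maps $\psi$ account for all clusters.

\begin{lemma}
Let $x,x'$ be good points at which $\varphi$ has a common value $y$, with differentials $A,A'$. If $A-A'$ vanishes on a unit vector $\tau$, then it is weakly conformal on $\tau^\perp$.
\end{lemma}
\begin{proof}
Translate $x'$ to $x$. By Lemma 7.1, the sum of the two clusters $\psi,\psi'$ is minimizing near $x$. Let $\chi=0$ on $\B^3_{r/2}(x)$ and $\chi=1$ near $\partial\B_r^3(x)$, with $|D\chi|\le C/r$. Replace $\psi_l$ by $\ell+\chi(\psi_l-\ell)$, and treat $\psi'$ in the same way. By (\ref{good}) the energy changes by $o(r^3)$.

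The new map contains $[[\ell]]+[[\ell']]$ on $\B^3_{r/2}(x)$. If the conclusion fails, Lemma 7.2 lowers the energy by a fixed multiple of $r^3$. All values of the resulting map tend to $y$ as $r\to0$, so its $\Dir_a$ and its $\Dir$ differ by $o(r^3)$. Lemma 3.1 now contradicts minimality.
\end{proof}

\subsection{Proof of Theorem \ref{C}}
\emph{Part (1).} Apply Lemma 7.3 with $x'=2x$, $A'=A/2$ and $\tau=x/|x|$. It follows that $Dw_l$ is weakly conformal almost everywhere, so its area factor is $J_l=|Dw_l|^2/2$.

Let $X$ be a smooth tangent field on $\Sp^{n-1}$ and let $\eta\in C^\infty(\Sp^2)$. Move the values of $\varphi$ along $X$, with speed $\eta(x/|x|)$ times a radial cutoff. The first variation gives
\begin{equation}\label{outer}
\int_{\Sp^2}\sum_lh_l=0,\qquad h_l=\big\langle Dw_l,D(\eta\,X(w_l))\big\rangle.
\end{equation}
By the area formula, the sheets of $w$ define an integral $2$-varifold in $\Sp^{n-1}$ of mass $\frac12\int_{\Sp^2}|Dw|^2=\frac12\Dir(\varphi;\B)>0$. By conformality, (\ref{outer}) with $\eta=1$ says that this varifold is stationary. The cone over it is then stationary in $\R^n$, and has density at least one at the vertex by upper semicontinuity. So the mass is at least $4\pi$.

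\medskip\noindent\emph{Part (2).} Identify $T_y\Sp^2$ with $\mathbb C$, respecting orientation. A differential $A$ at a good point is then a vector $\beta\in\mathbb C^3$, and conformality means $\beta\cdot\beta=0$. If $\beta\ne0$, the vector $\re\beta\times\operatorname{Im}\beta$ is a positive multiple of $\varepsilon x$, where $\varepsilon=\pm1$ is the sign of the Jacobian of that sheet of $w$.

Let $\beta'\ne0$ belong to another good point $x'$ with the same value $y$. The map $A-A':\R^3\to\mathbb C$ has a kernel, so Lemma 7.3 gives $(\beta-\beta')\cdot(\beta-\beta')=0$. Thus $\beta$ and $\beta'$ span a totally isotropic subspace of $\mathbb C^3$, and must be proportional. It follows that $\varepsilon x/|x|$ depends only on $y$. Call it $R(y)$.

Let $k_\pm(y)$ be the number of sheets of sign $\pm$ which take the value $y$ at good points of $\Sp^2$. They all lie over $\pm R(y)$ and have the same differential, whose inverse we call $B_\pm(y)$. The area formula shows that these functions are measurable and that $\int k_\pm|B_\pm|^2\le8\pi Q$.

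Let $\Omega$ be the area form of the target. On a conformal sheet of sign $\varepsilon_l$,
$$h_l=J_l\big(\eta\operatorname{div}X+d\eta((Dw_l)^{-1}X)\big),$$
and the pullback of $d(\eta\,\iota_X\Omega)$ to that sheet has density $\varepsilon_lh_l$. Both expressions vanish where $Dw_l=0$. Lemma 2.1, applied in charts, gives $\int\sum_l\varepsilon_lh_l=0$. Together with (\ref{outer}), this shows that the sheets of each sign contribute zero separately. By the area formula,
$$\int_{\Sp^2}k_\pm\big(\eta(\pm R)\operatorname{div}X+d\eta(B_\pm X)\big)\,dy=0.$$

Taking $\eta=1$, we see that $k_+$ and $k_-$ are constant almost everywhere. They are not both zero. Taking coordinate functions for $\eta$, we see that $R\in W^{1,2}(\Sp^2,\Sp^2)$, with $D(\pm R)=B_\pm$ whenever $k_\pm>0$. So $DR$ is conformal and orientation preserving. In conformal coordinates this reads $R\times\partial_1R=\partial_2R$ and $R\times\partial_2R=-\partial_1R$, whence $\operatorname{div}(R\times DR)=0$. Thus $R$ is weakly harmonic, and is smooth by H\'elein's theorem \cite{he}. It is therefore a nonconstant rational map.

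For almost every $x\in\Sp^2$, the sheets of sign $\pm$ now add up to $k_\pm\sum_{R(y)=\pm x}[[y]]$. The null set of exceptional values $y$ does no harm: the rational map sends it to a null set, and by the area formula the sheets with $J_l\neq0$ avoid it for almost every $x$. The remaining sheets have zero differential. Summing any smooth function of $y$ over them gives a Sobolev function of $x$ with zero gradient, so they form a constant tuple. This proves (\ref{form}).

One of the two maps $\sum_{R(y)=\pm x/|x|}[[y]]$ is a summand of $\varphi$, and hence is minimizing. For this map, (\ref{bal}) reads $\pm2\int R=0$.

\medskip\noindent\emph{The converse.} If $\int R=0$, then $R_i\Omega=d\gamma_i$ for smooth $1$-forms $\gamma_i$ on $\Sp^2$, which we extend to $\R^3$. The form $\omega=2\sum_idx_i\wedge d\gamma_i$ is admissible. For $y\in\Sp^2$ and $A:\R^3\to y^\perp$,
$$\omega(x,y,A)=2R(y)\cdot(\re\beta\times\operatorname{Im}\beta)\le|A|^2.$$
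Equality holds almost everywhere on each sheet of (\ref{form}). By Lemma 2.1, every multiple of this map is minimizing.\qed

\begin{remark}
Lemmas 7.1 and 7.3 hold for any compact target, with the nearest point projection in place of Lemma 3.1. They show that doubling can fail locally. Let $\mathcal N$ be the quotient of $\Sp^2\times\Sp^2$ by the free involution $(y,z)\mapsto(-y,Sz)$, where $S=\operatorname{diag}(-1,-1,1)$. The map $\varphi(x)=[(x/|x|,x/|x|)]$ into $\mathcal N$ is minimizing, because $W^{1,2}$ competitors on a ball lift to the cover \cite{pr} and $x/|x|$ is minimizing. It takes the same value at $\pm e_1$. There $A-A'$ sends $e_1,e_2,e_3$ to $0$, $(2e_2,2e_2)$ and $(2e_3,0)$, so it is not conformal on $e_1^\perp$. Hence $2[[\varphi]]$ is not minimizing in any neighborhood of the origin.
\end{remark}

For maps whose double minimizes, Theorem \ref{C} makes the regularity criterion of \cite{zh} explicit and independent of $Q$.

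\begin{corollary}
Let $u\in\Y(\B_1^3(0),\underline Q(\Sp^{n-1}))$ and suppose that $2u$ is Dirichlet minimizing. Then $u$ is H\"older continuous near every point where $\Theta_u<8\pi$. If $n=3$, this bound is sharp and $\Theta_u$ takes values in $8\pi\mathbb Z$.
\end{corollary}
\begin{proof}
If $\varphi$ is a tangent map of $u$, then $2\varphi$ is a tangent map of $2u$ and is therefore minimizing. Apply Theorems 2.1 and \ref{C}, noting that the map (\ref{form}) has density $8\pi(k_++k_-)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{al} F. J. Almgren, \emph{Almgren's Big Regularity Paper}, World Scientific, 2000.
\bibitem{abl} F. Almgren, W. Browder, E. H. Lieb, Co-area, liquid crystals, and minimal surfaces, Lecture Notes in Math. 1306, Springer, 1988.
\bibitem{bz} F. Bethuel, X. Zheng, Density of smooth functions between two manifolds in Sobolev spaces, J. Funct. Anal. 80 (1988).
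\bibitem{bcl} H. Brezis, J.-M. Coron, E. H. Lieb, Harmonic maps with defects, Comm. Math. Phys. 107 (1986).
\bibitem{bi} D. Burago, S. Ivanov, On asymptotic volume of Finsler tori, minimal surfaces in normed spaces, and symplectic filling volume, Ann. of Math. 156 (2002); Gaussian images of surfaces and ellipticity of surface area functionals, Geom. Funct. Anal. 14 (2004).
\bibitem{ds1} C. De Lellis, E. Spadaro, $Q$-valued functions revisited, Mem. Amer. Math. Soc. 211 (2011).
\bibitem{ds2} C. De Lellis, E. Spadaro, Multiple valued functions and integral currents, Ann. Sc. Norm. Super. Pisa 14 (2015).
\bibitem{dly} A. De Rosa, Y. Lei, R. Young, Construction of fillings with prescribed Gaussian image and applications, arXiv:2401.10858.
\bibitem{eg} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{fe} H. Federer, Real flat chains, cochains and variational problems, Indiana Univ. Math. J. 24 (1974).
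\bibitem{hkl} R. Hardt, D. Kinderlehrer, F.-H. Lin, Existence and partial regularity of static liquid crystal configurations, Comm. Math. Phys. 105 (1986).
\bibitem{he} F. H\'elein, R\'egularit\'e des applications faiblement harmoniques entre une surface et une sph\`ere, C. R. Acad. Sci. Paris 311 (1990).
\bibitem{hi} J. Hirsch, Partial H\"older continuity for $Q$-valued energy minimizing maps, Comm. Partial Differential Equations 41 (2016).
\bibitem{hsv} J. Hirsch, S. Stuvard, D. Valtorta, Rectifiability of the singular set of multiple-valued energy minimizing harmonic maps, Trans. Amer. Math. Soc. 371 (2019).
\bibitem{jk} W. J\"ager, H. Kaul, Rotationally symmetric harmonic maps from a ball into a sphere and the regularity problem for weak solutions of elliptic systems, J. Reine Angew. Math. 343 (1983).
\bibitem{kr} M. Korda, R. R\'ios-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.
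\bibitem{li} F.-H. Lin, A remark on the map $x/|x|$, C. R. Acad. Sci. Paris 305 (1987).
\bibitem{mw} M. Micallef, B. White, The structure of branch points in minimal surfaces and in pseudoholomorphic curves, Ann. of Math. 141 (1995).
\bibitem{mo} F. Morgan, Area-minimizing currents bounded by higher multiples of curves, Rend. Circ. Mat. Palermo 33 (1984).
\bibitem{pr} M. R. Pakzad, T. Rivi\`ere, Weak density of smooth maps for the Dirichlet energy between manifolds, Geom. Funct. Anal. 13 (2003).
\bibitem{ss} E. Sandier, I. Shafrir, On the uniqueness of minimizing harmonic maps to a closed hemisphere, Calc. Var. Partial Differential Equations 2 (1994).
\bibitem{su} R. Schoen, K. Uhlenbeck, Boundary regularity and the Dirichlet problem for harmonic maps, J. Differential Geom. 18 (1983).
\bibitem{wh} B. White, The least area bounded by multiples of a curve, Proc. Amer. Math. Soc. 90 (1984).
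\bibitem{yo} L. C. Young, Some extremal questions for simplicial complexes V, Rend. Circ. Mat. Palermo 12 (1963).
\bibitem{zh} W. Zhu, A regularity theory for multiple-valued Dirichlet minimizing maps, arXiv preprint, 2006.
\end{thebibliography}
\end{document}
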